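# One gate, one transposition: short proofs for the port-line graph of a molecular quantum encoder

Claude

*Autonomous unpublished manuscript*

**Abstract.** Naik and Krishnan compile a molecule into a circuit with a CNOT ladder on each atom and a cup on each bond. Their central theorem identifies the output with a spin-model partition function on the port-line graph. We prove it in full from the action of one gate on one unused qubit, without computing or inverting the map of a whole ladder. We then derive its consequences for alkyl side chains. In particular, the failure of the tree shape from 16 atoms onwards, previously certified by computer, follows from transposing a product of $2\times2$ matrices. The same matrices explain the collision of tetrahydrofuran with dibutyl ether, which had no derivation. We do not replace the separate finite computation showing that 16 is the first size to fail.

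## 1 Introduction

A quantum encoder for molecules cannot distinguish two molecules that it sends to the same state. Naik and Krishnan [1] studied this problem for circuits whose wiring copies the molecular graph. Their main theoretical tool is the *port-line theorem* [1, Theorem 3], which writes the output as a sum over bit patterns on a graph built from the bonds.

Their proof quotes a closed form for the permutation that a CNOT ladder applies to bit strings, inverts that permutation, and substitutes the inverse into the input state. For alkyl side chains, the theorem shows that only a certain tree shape matters. A computer search then finds two different 16-atom shapes with equal outputs. How much of this work is needed?

We give three results.

1. **One gate proves the port-line theorem.** Each CNOT brings in one port and contributes one edge weight. The closed form and its inversion both drop out (Section 4.1).
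2. **One transposition proves the 16-atom collision.** The pair found in [1] is built from a matrix product and the same product read backwards. No polynomial has to be expanded and no computer is needed (Section 4.3).
3. **Column sums explain the ether collision.** This is the one collision between real molecules that [1] certifies but leaves unexplained (Section 4.4).

The original proof of the port-line theorem is already short, so the first saving is modest. The second replaces a machine certificate by a hand proof. As in [1], **[M]** marks a mathematical proof and **[F]** an exact computation on a finite set. No result of [1] is used in our proofs.

## 2 Background and related work

**Spin models from circuits.** Van den Nest, Dür and Briegel expressed partition functions as overlaps of product states with stabiliser states [2]. Local fields are included in [3]. The port-line graph, the statements numbered 1–5 below and the colliding molecules are all due to [1]. We know of no later proof of these statements.

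**Preparing a state one qubit at a time.** If each new qubit is set by a gate controlled on earlier ones, the amplitudes factor as in the chain rule for probabilities. This is a standard idea in state preparation [4] and in circuits for Bayesian networks [5]. Section 4.1 applies it to the ladder.

**Reversal and re-rooting.** A word in two $2\times2$ matrices has the same trace as its reverse, a classical fact about trace identities (see [6]). Reversal [7] and change of root [8] have both been used to build trees that share a polynomial invariant. Naik and Krishnan also attribute their 16-atom pair to two changes of root that balance [1, Section 4.2]. That observation accounts for one of the two coordinates in Eq. (6) below. Our argument gives both.

## 3 The model: from atoms to circuits

### 3.1 Words and cups

A *word* is an ordered list of qubits, called *ports* and numbered from 0. Each port has a *key* $k$ and starts in the state

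$$R_y(\theta_k)|0\rangle=a_k(0)|0\rangle+a_k(1)|1\rangle,\qquad a_k(0)=\cos\tfrac{\theta_k}{2},\quad a_k(1)=\sin\tfrac{\theta_k}{2}.$$

The *CNOT ladder* then applies a CNOT from port $j-1$ to port $j$, for $j=1,2,\dots$ in turn.

A *network* is a finite set of words in which all ports but one are paired into *bonds*. The unpaired port is called $m$. Applying the *cup* $\langle00|+\langle11|$ to every bond leaves a vector $u\in\mathbb R^2$ on $m$, the *output*. With $N$ bonds, the physical amplitude is $2^{-N/2}u$.

### 3.2 Molecules and shared angles

A SMILES string gives one word per heavy atom. Its ports are ordered as follows: the parent bond, ring closures, ring openings, and the child bonds from last written to first. One atom, the *anchor*, also has $m$ as its final port. The anchor must be alone in its symmetry class.

In the sharing scheme H3, the key of a bond port consists of its atom label and bond type. Section 4.1 allows arbitrary networks and keys. Sections 4.2–4.4 use H3.

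## 4 What one gate and one matrix determine

Two molecules *collide* if their outputs are parallel at all angles and neither output vanishes identically. They are *strongly equal* if their physical amplitudes agree at all angles. Non-vanishing is automatic here, because $u=(1,0)$ when every angle is 0.

### 4.1 Each CNOT adds one edge

**Definition (Port-line graph [1]).** The vertices of $L$ are the bonds and the root $m$. In each word, port 0 places a field on its vertex, and each port $j\ge1$ joins its vertex to that of port $j-1$. Each field and edge is labelled by the key of the port that created it.

**Theorem 1 (Port-line partition function) [M].** *For every network, every assignment of keys and all angles,*

$$u(y_m)=\sum_{y\in\{0,1\}^{\text{bonds}}}\ \prod_{\text{words }W}a_{k_{W,0}}(y_{W,0})\prod_{j\ge1}a_{k_{W,j}}(y_{W,j}\oplus y_{W,j-1}).\tag{1}$$

*Here $k_{W,j}$ is the key of port $j$ of $W$, and $y_{W,j}$ is the bit on its vertex of $L$. Thus $u$ is the partition function of a two-state spin model on $L$ with the root spin fixed.*

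*Proof.* When a CNOT of the ladder acts, its target is still in its initial state. The gate exchanges the target's two amplitudes exactly when the control bit $b$ is 1:

$$|b\rangle\sum_y a_k(y)|y\rangle\ \longmapsto\ |b\rangle\sum_y a_k(y\oplus b)|y\rangle .$$

So each gate appends one port, keeps the earlier bits, and multiplies the amplitude by that port's factor in (1). Port 0 supplies the first factor. The cups give both ports of each bond one common bit and sum over it. ∎

**Corollary 2 [M].** *Molecules whose labelled, rooted port-line graphs are isomorphic are strongly equal.*

*Proof.* An isomorphism renames the summation variables in (1) and preserves the number of bonds. ∎

**Remark.** The proof does not need the gates to permute basis states. Replace a CNOT by any controlled gate $|0\rangle\langle0|\otimes V_0+|1\rangle\langle1|\otimes V_1$. The same argument gives (1) on the same graph, with weight $\langle y_j|V_{y_{j-1}}R_y(\theta_k)|0\rangle$ on that edge.

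### 4.2 A side chain is a binary tree

Consider a side chain of $n$ carbons that has no ring, has only single bonds and does not contain the anchor. Port 0 of each carbon points towards the rest of the molecule, which we call the *remainder*. The other ports may come in any order.

The $2n-1$ ports of the chain share one angle $\theta$. Put $c=\cos(\theta/2)$ and $t=\tan(\theta/2)$. We treat $t$ as an indeterminate. Identities between outputs extend to all angles by continuity.

Including its attachment bond, the chain has $n$ bonds. Each is port 0 of exactly one of its carbons, so the chain puts one field on each. Within the chain's words, a bond is directly followed by at most two others: port 1 of the carbon below it, and the next port of the carbon above it. Every bond except the attachment follows exactly one other bond.

The chain's edges in $L$ therefore form a tree rooted at the attachment bond. This is the left-child/right-sibling tree of the chain. Each node has at most two children, and the root has at most one. Forgetting the order of children gives the *shape* $T$.

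Fix the attachment bit $b$ and sum the chain's factors in (1) over its other bits. The result, the chain's *contribution*, is $c^{2n-1}z(T)_b$, where

$$z(T)_b=\sum_{y:\ y_{\rm root}=b}t^{\,\#\{\text{nodes with bit }1\}+\#\{\text{edges with unequal bits}\}}.\tag{2}$$

**Theorem 3 (Shape factorisation) [M].** *The contribution of a side chain depends only on its shape. Chains of the same shape give equal outputs on the same anchored remainder. Chains with $n$ atoms have at most $w_n$ different contributions, where the Wedderburn–Etherington number $w_n$ counts unordered full binary trees with $n$ leaves. In particular, however their branches are ordered, at least 410 of the 507 alkyl groups with ten carbons share their contribution with another.*

*Proof.* Eq. (2) involves only $T$, and the remainder meets the chain only in the bit $b$. This gives the first two claims.

Delete the root of $T$ and fill every missing child position with a new leaf, taking a single leaf if $n=1$. This embeds the shapes in the unordered full binary trees with $n$ leaves.

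Finally, $w_{10}=98$ [9] and there are 507 alkyl groups with ten carbons [10]. Some contribution must be shared, so at most 97 groups have an unshared one. ∎

To compute (2), index coordinates by $0,1$ and write

$$K=\begin{pmatrix}1&t\\t&1\end{pmatrix},\qquad D=\begin{pmatrix}1&0\\0&t\end{pmatrix},\qquad U=KD=\begin{pmatrix}1&t^2\\t&t\end{pmatrix}.$$

Let $e_0,e_1$ be the unit vectors, let $\mathbf 1=e_0+e_1$, and let $\odot$ be the entrywise product. Eq. (2) makes sense for any rooted tree, and we call $\mu(T)=Kz(T)$ its *message*. Since $K$ is invertible, $\mu(T)$ and $z(T)$ determine each other.

Once the root bit is fixed, the sum (2) factors over the subtrees $T_1,\dots,T_d$ below the root. The root's field contributes $D$ and each of its edges contributes $K$. Hence

$$\mu(T)=U\bigl(\mu(T_1)\odot\cdots\odot\mu(T_d)\bigr).\tag{3}$$

For a leaf $\bullet$ the empty product is $\mathbf 1$, so $\mu(\bullet)=U\mathbf 1=(1+t^2,\,2t)$.

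**Proposition 4 [M].** *If no node of $T$ has two non-leaf children, then no other rooted tree has the same message. In particular, such a shape is determined by its size and contribution.*

*Proof.* By (3) and induction, every message has the form $(1+O(t),\ \varepsilon t+O(t^2))$, with $\varepsilon=2$ for a leaf and $\varepsilon=1$ otherwise. Suppose a root has $d$ children, of which $\ell$ are leaves. Then coordinate 1 of $U^{-1}\mu$ has lowest term $2^\ell t^d$, so the message determines $d$ and $\ell$.

If $d=\ell$, the tree is known. If $d=\ell+1$, divide $U^{-1}\mu$ entrywise $\ell$ times by $\mu(\bullet)$. This gives the message of the remaining subtree, and induction applies. ∎

### 4.3 One transposition gives the failure at 16 atoms

**Theorem 5 [M].** *For every $n\ge16$, there are two alkyl side chains with $n$ atoms, different shapes and equal contributions.*

*Proof.* Let $\mathsf pT$ be $T$ with a new root above it. Let $\mathsf qT$ have a new root whose two subtrees are $T$ and a leaf. By (3), these operations multiply the message by $U$ and by $U\Lambda$ respectively, where $\Lambda=\operatorname{diag}(U\mathbf 1)$. Consider a product and its reverse,

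$$A=U^3\Lambda U^2,\qquad B=U^2\Lambda U^3 .$$

They are the matrices of $\mathsf p^2\mathsf q\mathsf p^2$ and $\mathsf p\mathsf q\mathsf p^3$, each of which adds six nodes. With $\gamma=t^2(1+t)$, we have

$$U^2e_1=\gamma\mathbf 1,\qquad \Lambda\mathbf 1=U\mathbf 1.\tag{4}$$

Thus $Ae_1=\gamma U^4\mathbf 1$ and $Be_1=\gamma U^2\Lambda U\mathbf 1$, which gives the following four messages.

| Tree | Nodes | $\gamma\times$ message |
|---|---|---|
| $P=\mathsf p^3\bullet$ | 4 | $Ae_1$ |
| $Q=\mathsf p\mathsf q\,\bullet$ | 4 | $Be_1$ |
| $P'=\mathsf p^2\mathsf q\mathsf p^2P$ | 10 | $A^2e_1$ |
| $Q'=\mathsf p\mathsf q\mathsf p^3Q$ | 10 | $B^2e_1$ |

Now transpose. Since $U^{\mathsf T}=DUD^{-1}$ and $\Lambda$ is diagonal,

$$A^{\mathsf T}=DBD^{-1}.\tag{5}$$

So $A$ and $B$ have the same diagonal, as do $A^2$ and $B^2$. It follows that

$$Ae_1\odot B^2e_1=Be_1\odot A^2e_1.\tag{6}$$

Indeed, coordinate 1 involves only diagonal entries. In coordinate 0 both sides equal $A_{01}B_{01}\operatorname{tr}A$, because $(M^2)_{01}=M_{01}\operatorname{tr}M$ for every $2\times2$ matrix $M$.

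Write $[S,T]$ for a root with subtrees $S$ and $T$. By (3) and (6), the trees

$$\mathsf p^{\,n-15}[P,Q']\qquad\text{and}\qquad\mathsf p^{\,n-15}[Q,P']$$

have the same message. Both have $n$ nodes. They are different, because the four-node subtree at the topmost branching is a path in the first and not in the second.

For $n=16$ they are, in this order, the shapes of the side chains

`C(CCCC)CC(CCCC(C)CC)CC` and `C(CC(CCCCCC)CC)CC(C)CC`.

Each further `C` at the front applies $\mathsf p$ once more. ∎

These are the side chains of the two C₁₉H₃₆O₂ acrylates in [1, Section 6.3]. As a check, at $t=2$ the messages of $P$ and $Q$ are $(405,342)$ and $(417,342)$. Those of $P'$ and $Q'$ are $(405\cdot7029,\ 2416878)$ and $(417\cdot7029,\ 2416878)$.

### 4.4 The two ethers differ by a scalar

**Proposition 6 [M].** *Under H3, tetrahydrofuran* (`C1CCOC1`) *and dibutyl ether* (`CCCCOCCCC`) *collide. With $c$ and $t$ taken from the carbon angle,*

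$$u_{\rm ether}=c^6\,(1+t^2+3t^3+2t^4+t^5)\,u_{\rm THF}.$$

*Proof.* In both molecules only the oxygen can be the anchor. Let $x,y$ be the bits on its ports 0 and 1. Write $o$ for the amplitudes of these ports and $a_m$ for those of the output port. Let $G_{xy}$ be the product of the carbon factors in (1), summed over all other bonds. Then

$$u(y_m)=\sum_{x,y}G_{xy}\,o(x)\,o(x\oplus y)\,a_m(y_m\oplus y).$$

For $y=1$, the product $o(x)o(x\oplus1)$ does not depend on $x$. So $u$ depends on $G$ only through column 0 and the sum of column 1, and it does so linearly.

A carbon with bits $b,b'$ on its ports $0,1$ contributes $c^2U_{b'b}$. A terminal carbon contributes the vector $cD\mathbf 1=cUe_0$. Going round the ring from $y$ to $x$, we enter every carbon at its port 0. In the open ether, port 0 of each inner carbon faces the start of the string. Therefore

$$G_{\rm THF}=c^8U^4,\qquad G_{\rm ether}=c^{14}\,U^4e_0\,r^{\mathsf T},\qquad r=(U^{\mathsf T})^3D\mathbf 1 .$$

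Since $U^{\mathsf T}\mathbf 1=(1+t)D\mathbf 1$, the column sums of $U^4$ are $(1+t)r_0$ and $(1+t)r_1$. The matrix $U^4e_0r^{\mathsf T}$ thus has column 0 equal to $r_0U^4e_0$, and its column 1 sums to $(1+t)r_0r_1$. Both are $r_0$ times the corresponding quantity for $U^4$.

Hence $u_{\rm ether}=c^6r_0\,u_{\rm THF}$, where $r_0=(U^3\mathbf 1)_0=1+t^2+3t^3+2t^4+t^5$. ∎

## 5 Discussion

**What has become simpler.** The proof in [1] works with all the input bits of a word at once, through prefix parities and their inverse. Ours uses one two-qubit identity, and so it also covers ladders that have no bit permutation to invert. For the 16-atom pair, the machine comparison of polynomials is replaced by Eqs. (4)–(6).

**What is borrowed.** Qubit-by-qubit preparation, message passing on trees and reversal of matrix products are standard. Corollary 2, Theorem 3 and Proposition 4 are included to keep the account self-contained, and we claim no new idea for them. As far as we know, the description of the 16-atom pair by $A$, $B$ and their squares is new, as is the derivation of Proposition 6.

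**Scope and limitations.** Theorem 1, Corollary 2 and Theorem 3 are Theorem 3, Corollary 4 and Theorem 5 of [1], with no added hypotheses. That paper also reports that no two shapes agree for $n\le15$, and that only one pair agrees for $n=16$ **[F]**. We have no hand proof of these two facts, which still rest on its exhaustive computation. Our comparisons are with the main text of [1], since we have not seen its Supplementary File S2.

## 6 Conclusion

Every gate in a CNOT ladder acts on an unused target and contributes one edge weight, and this proves the port-line theorem. On an alkyl chain, the resulting sum is governed by one $2\times2$ matrix. Transposing a product of its powers and a diagonal matrix gives the collisions from 16 atoms onwards, and taking column sums gives the ether collision.

## References

1. G. S. Naik and A. Krishnan. One molecule, many outputs; many molecules, one output: exact diagnostics for atom-level compositional quantum encoders. arXiv:2611.15092 (2026).
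2. M. Van den Nest, W. Dür and H. J. Briegel. Classical spin models and the quantum stabilizer formalism. *Phys. Rev. Lett.* **98**, 117207 (2007).
3. R. Hübener, M. Van den Nest, W. Dür and H. J. Briegel. Classical spin systems and the quantum stabilizer formalism: general mappings and applications. arXiv:0812.2127 (2008).
4. P. Kaye and M. Mosca. Quantum networks for generating arbitrary quantum states. arXiv:quant-ph/0407102 (2004).
5. G. H. Low, T. J. Yoder and I. L. Chuang. Quantum inference on Bayesian networks. *Phys. Rev. A* **89**, 062315 (2014).
6. R. D. Horowitz. Characters of free groups represented in the two-dimensional special linear group. *Comm. Pure Appl. Math.* **25**, 635–649 (1972).
7. J. Aliste-Prieto, J. L. Martin, J. D. Wagner and J. Zamora. Chromatic symmetric functions and polynomial invariants of trees. arXiv:2402.10333 (2024).
8. J. Aliste-Prieto, A. de Mier and J. Zamora. On the smallest trees with the same restricted $U$-polynomial and the rooted $U$-polynomial. arXiv:2002.08186 (2020).
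9. OEIS Foundation. Sequence A001190, Wedderburn–Etherington numbers. *The On-Line Encyclopedia of Integer Sequences*.
10. H. R. Henze and C. M. Blair. The number of structurally isomeric alcohols of the methanol series. *J. Am. Chem. Soc.* **53**, 3042–3046 (1931).
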